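# The exact accuracy of adaptive estimation of the current means and covariances of a heavy-tailed process with breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, in the infinity norm, the one step ahead mean and covariance matrix of a multivariate process whose last interval of homogeneity has unknown length. We determine the optimal accuracy, including its leading constant, jointly in the dimension, the confidence level, the length of the interval, and the variation tolerated on it. The accuracy is attained by an adaptive algorithm that needs only componentwise second moments for the mean and fourth moments for the covariances. The noise may be a martingale difference sequence, and the data before the last breakpoint may be arbitrary. Matching lower bounds hold for all estimators. In high dimension, not knowing the breakpoint costs nothing to first order, whereas every componentwise estimator of the mean loses a factor of two.

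**AMS subject classifications:** 62M10, 62G05, 62C20.

**Key words and phrases.** Adaptive estimation, breakpoints, heavy tails, covariance matrix, exact minimax constant.

## 1. Introduction

A forecast of the mean or the covariance matrix of a time series should use the observations made since the last structural change. The date of that change is usually unknown. Building on Lepski (1990), Mercurio and Spokoiny (2004) proposed to estimate the last *interval of local time homogeneity* (ILTH) by testing longer and longer intervals. Guigues (2008, 2012) extended this approach to heavy-tailed processes with $n$ components.

Our starting point is Theorem 3.2 of Guigues (2012). It assumes independent observations, bounded means, and a bound $\sigma$ on an $L^q$ norm, $q>4$, of the *largest* noise component. If the maximal ILTH has length $m$, it bounds the error on the mean by

$$\Big(6\sqrt{\tfrac{10}{3}}+6\sqrt{\tfrac{2}{\ln 2}}\,D\Big)\,\sigma\sqrt{\frac{\ln n+\alpha\ln m}{m}},\tag{1}$$

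where $D$ measures the tolerated variation and $\alpha$ is a tuning parameter. The failure probability is bounded by a sum of terms proportional to $|J|^{-\alpha}$ over the tested intervals $J$, and this sum grows with $m$. A similar bound is given for the covariance matrix.

Later work improved the order of such bounds for light tails. Mazzetto and Upfal (2023) proved, for general function classes, an oracle inequality in which adaptation contributes $\sqrt{\ln(\ln m/\delta)/m}$ at confidence $1-\delta$, up to a constant factor. Han, Huang, and Wang (2024) and Baby et al. (2025) obtained related inequalities up to logarithmic factors.

Exact constants are known for a heavy-tailed mean when there is no breakpoint (Catoni 2012; Lee and Valiant 2020; van Parys and Zwart 2026). They are also known in several regimes for *testing* for a Gaussian breakpoint (Chan and Walther 2015; Liu, Gao, and Samworth 2021; Xiang and Gao 2024). Tang et al. (2026) study detection delays under heavy tails. To our knowledge, the exact constant for *estimation* after an unknown breakpoint has not been determined.

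This paper makes three contributions. Let $p$ be the number of parameters to estimate and $d$ the tolerated variation, as defined in Section 2. Set

$$\Phi(m)=\max\Big\{\sqrt{2\ln\tfrac{p\ln m}{\delta}},\ \sqrt{2\ln\tfrac p\delta}+d\Big\},\qquad \Psi(m)=\Phi(m)+\sqrt{2\ln\tfrac1\delta}+d.\tag{2}$$

First, we give an algorithm whose error is, to first order, at most $\sigma\Psi(m)/\sqrt m$ for the mean and $\sigma^2\Psi(m)/\sqrt m$ for the covariance matrix (Theorem 3.1). Its moment and dependence assumptions are much weaker than those behind (1).

Second, we prove that no estimator can replace $\Psi$ by $(1-\varepsilon)\Psi$ in either problem (Theorem 4.1 and Corollary 4.2).

Third, we show that the components must be treated jointly. Estimating them separately doubles the error on the mean in high dimension (Theorem 4.3).

Several of our tools are borrowed. The selection scheme is Lepski's. Our tests use all the order statistics of a vector, as do those of Simes (1986) and Donoho and Jin (2004). Preliminary estimates are medians of means (see Devroye et al. 2016). The auxiliary Lemma 6.2 combines weights of empirical likelihood type (Owen 2001), an inequality of Delyon (2009), and the products of quadratic factors used by Catoni (2012) and Wang and Ramdas (2023). The lower bounds use the classical mixture method and the constrained risk idea of Lepski (1990) and Brown and Low (1996).

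Section 2 states the model, Section 3 treats the algorithm, and Section 4 its optimality. All proofs are in the Appendix. We use the following notation:

- $\|\cdot\|$ is the largest absolute entry of a vector or matrix.
- $|z|_{(1)}\ge\dots\ge|z|_{(p)}$ are the ordered absolute entries of $z\in\mathbb R^p$.
- $\operatorname{svec}(Q)$ lists the entries $Q(i,i')$ with $i\le i'$.
- $I_m=\{N-m+1,\dots,N\}$ and $x_+=\max(x,0)$.

## 2. ILTH and breakpoints

We observe $r_t=\rho_t+\zeta_t\in\mathbb R^n$ for $t=1,\dots,N$, where $n\ge2$ and the $\rho_t$ are deterministic. The process is adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_{t-1}$ denotes expectation given $\mathcal F_{t-1}$. For a known $\sigma>0$, we use one of two assumptions on an interval $I_m$.

**(B1)** For $t\in I_m$ and all $i$: $\mathbb E_{t-1}[\zeta_t]=0$ and $\mathbb E_{t-1}[\zeta_t(i)^2]\le\sigma^2$.

**(B2)** For $t\in I_m$ and all $i$: $\mathbb E_{t-1}[\zeta_t]=0$, the matrix $Q_t=\mathbb E_{t-1}[\zeta_t\zeta_t^\top]$ is deterministic, and $\mathbb E_{t-1}[\zeta_t(i)^4]\le\sigma^4$.

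Nothing is assumed about the dependence between components, or about the observations before $I_m$. The targets are $\rho_{N+1}$ and $Q_{N+1}$.

Fix a tolerance $d\ge0$ and define the excess drift of the mean by

$$\beta_m^\rho=\min\Big\{\beta\ge0:\ \sum_{t\in I_m}\big(\sigma^{-1}\|\rho_t-\rho_{N+1}\|-\beta\big)_+^2\le d^2\Big\}.$$

Define $\beta_m^Q$ in the same way from $\sigma^{-2}\|Q_t-Q_{N+1}\|$. We treat the two estimation problems together, with the following conventions.

| Problem | Assumption | $\theta_t$ | $p$ | $\beta_m$ |
|---|---|---|---|---|
| Mean | (B1) | $\rho_t/\sigma$ | $n$ | $\beta_m^\rho$ |
| Covariance | (B2) | $\operatorname{svec}(Q_t)/\sigma^2$ | $n(n+1)/2$ | $\beta_m^Q+(\beta_m^\rho)^2$ |

We call $I_m$ a *$d$-ILTH* if $\beta_m=0$. The last breakpoint is the left endpoint of the longest such interval. For $d=0$, this is the last breakpoint of a change-point model.

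This definition covers that of Guigues (2012). By inequalities (46) and (52) of that paper, its maximal interval for the mean is a $d$-ILTH with $d=D\sqrt{8\ln n/\ln2}$. Its maximal interval for the covariance matrix is a $d$-ILTH with $d$ a constant multiple of $D(1+\sigma'/\sigma)^2\sqrt{\ln n}$, where $\sigma'$ bounds the means.

Throughout, $0<\delta\le1/10$ and

$$\lambda=\ln(p/\delta)+d^2 .$$

## 3. Adaptive algorithm

### 3.1. Algorithm description

Besides $\sigma$, $\delta$, and $d$, the algorithm uses three constants $\eta,A,B$, where $1/\eta\ge25$ is an integer. They are fixed in the proof of Theorem 3.1.

**Blocks.** Set $m_0=0$ and, for $j,k\ge1$,

$$g_j=\lceil A\lambda(1+\eta)^j\rceil,\qquad h_j=g_j/\eta,\qquad H_k=\sum_{j\le k}h_j,\qquad m_k=(1+2\eta)H_k.$$

The candidate intervals are the $I_{m_k}$ with $m_k\le N$. Block $j$ is $I_{m_j}\setminus I_{m_{j-1}}$. We split it, in chronological order, into parts $J_j^1,J_j^2,J_j^3$ of lengths $g_j,g_j,h_j$.

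**Preliminary estimates.** Let $G_j=\lceil8\ln(16pj^2/\delta)\rceil$. The *median of means* on a part of length $g_j$ is the componentwise median of the averages over $G_j$ consecutive groups of length $\lfloor g_j/G_j\rfloor$.

For the mean, put $x_t=r_t/\sigma$. For the covariance matrix, let $\tilde\rho_j$ be the median of means of the $r_t$ on $J_j^1$, and put

$$x_t=\sigma^{-2}\operatorname{svec}\big((r_t-\tilde\rho_j)(r_t-\tilde\rho_j)^\top\big),\qquad t\in J_j^2\cup J_j^3 .$$

In both problems, $\tilde\theta_j$ is the median of means of the $x_t$ on $J_j^2$.

**Estimates on blocks and intervals.** For $y\in\mathbb R^h$, let

$$S(y)=\sum_{t=1}^h\frac{y_t}{1+\gamma y_t^2},\quad\text{where }\gamma\ge0\text{ is minimal such that }\ \sum_{t=1}^h\frac{y_t^2}{1+\gamma y_t^2}\le(1+3\eta)h.\tag{3}$$

Define

$$Y_j(i)=\tilde\theta_j(i)+\frac1{h_j}S\big((x_t(i)-\tilde\theta_j(i))_{t\in J_j^3}\big),\qquad \hat\theta_k=\frac1{H_k}\sum_{j\le k}h_jY_j .$$

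**Tests.** For $u\in[0,1]$ and $z\in\mathbb R^p$, let

$$\Gamma_u(z)=\max_{1\le s\le p}\big\{|z|_{(s)}+u\sqrt{2\ln s}\big\},\qquad T(x)=(1+9\eta)\Phi(x)+B .$$

The index $k$ is accepted if

$$\Gamma_{H_j/H_k}\big(\sqrt{H_j}\,(\hat\theta_k-\hat\theta_j)\big)\le(1+\eta)\,T(H_j)\quad\text{for all }j<k.\tag{4}$$

Let $\hat k$ be the largest candidate index such that $1,\dots,\hat k$ are all accepted. The estimated ILTH is $\hat I=I_{m_{\hat k}}$. The estimate $\hat\theta$ is the componentwise projection of $\hat\theta_{\hat k}$ onto the cube $\{z:\|z-\tilde\theta_1\|\le1\}$.

The term $u\sqrt{2\ln s}$ has the following purpose. If old data bias $s$ components, the recent noise, which has weight $u$, may add about $u\sqrt{2\ln s}$ to the worst of them. The test therefore tolerates less bias when more components are affected.

### 3.2. Accuracy and type I error

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ there are $\eta,A,B,C$, depending only on $\varepsilon$, with the following property in both problems. Let $C\lambda\le m\le N$, and let the assumption of the problem hold on $I_m$. Then, with probability at least $1-\delta$,*

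$$\|\hat\theta-\theta_{N+1}\|\le\frac{(1+\varepsilon)\Psi(m)+C}{\sqrt m}+C\beta_m .\tag{5}$$

*If $I_m$ is a $d$-ILTH, then on the same event $|\hat I|\ge m/(1+\varepsilon)$.*

The algorithm does not depend on $m$, and the right-hand side of (5) is deterministic. It can therefore be minimized over the admissible $m$. With $d=0$ and $\varepsilon=1$, this gives an infinity norm oracle inequality of the form obtained by Mazzetto and Upfal (2023), now for heavy-tailed martingale noise.

Compared with (1), the failure probability is prescribed and may be exponentially small in $m$. The term $\ln m$ becomes $\ln\ln m$. The scale $\sigma$ is that of one component, not that of the maximum of $n$ components. When $\ln n$ dominates, the numerical coefficient drops from $6\sqrt{10/3}+6\sqrt{2/\ln2}\,D$ to $\sqrt2+4\sqrt{2/\ln 2}\,D$, up to the factor $1+\varepsilon$.

## 4. Optimality of the accuracy

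### 4.1. Lower bounds for arbitrary estimators

A *model* is a law of $(r_1,\dots,r_N)$ together with values of $\rho_{N+1}$ and $Q_{N+1}$. Let $\mathcal P(m)$ be the set of models with independent observations that satisfy the assumption of the problem on $I_N$ and have $\beta_m=0$. For any estimator $\check\theta$, define its worst-case accuracy

$$R(m)=\inf\Big\{x\ge0:\ \sup_{\mathcal P(m)}\mathbb P(\|\check\theta-\theta_{N+1}\|>x)\le\delta\Big\}.$$

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $C$, depending only on $\varepsilon$, such that every estimator satisfies the following in both problems.*

(i) *If $C\lambda\le m\le N$, then*

$$\sqrt m\,\big(R(m)+R(N)\big)\ge(1-\varepsilon)\Big(\sqrt{2\ln\tfrac p\delta}+\sqrt{2\ln\tfrac1\delta}+2d\Big)-C .$$

(ii) *If $M\ge C\lambda$ is an integer and $M^2\le N$, then*

$$\max_{M\le m\le M^2}\sqrt m\,\big(R(m)+R(N)\big)\ge(1-\varepsilon)\Psi(M^2)-C .$$

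The term $R(N)$ is the accuracy when there is no breakpoint. For an estimator that performs well in that case, it is negligible when $m$ is much smaller than $N$. Theorems 3.1 and 4.1 thus identify the exact constant.

**Corollary 4.2.** *In both problems, along any sequence of parameters $(n,\delta,d,M,N)$ such that $M/\lambda\to\infty$ and $N\ge M^3$,*

$$\inf_{\check\theta}\ \max_{M\le m\le N}\frac{\sqrt m\,R(m)}{\Psi(m)}\longrightarrow1 .$$

### 4.2. Componentwise estimators

**Theorem 4.3.** *Consider the mean problem with $d=0$. Suppose that each $\check\theta(i)$ is a function of $(r_t(i))_{t\le N}$ alone. Let $z$ satisfy $\mathbb P(\mathcal N(0,1)>z)=2\delta/n$. Then $\sqrt m\,(R(m)+R(N))\ge2z$ for all $m\le N$.*

Suppose that $d=0$ and that $\ln(1/\delta)+\ln\ln m=o(\ln n)$. Then $\Psi(m)\sim\sqrt{2\ln n}$. To first order, our algorithm matches the accuracy that the empirical mean has for independent Gaussian components and a *known* breakpoint. In the same regime $2z\sim2\sqrt{2\ln n}$, so adapting separately in each component doubles the error.

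## 5. Conclusion

We have found the exact first order accuracy of adaptive estimation over the last $d$-ILTH, for the means and for the covariances. Componentwise moments of order two and four suffice to attain it.

The result has some limits. The bound $\sigma$ must be known, as in Guigues (2012). The constants depending on $\varepsilon$, including the one in the minimal length $C\lambda$, are large and have not been optimized. We do not claim that the coefficient of $\beta_m$ in (5) is optimal.

## References

[1] D. Baby, Y. Tang, H. D. Nguyen, Y.-X. Wang, and R. Pyati. Adaptive estimation and learning under temporal distribution shift. arXiv:2505.15803, 2025.

[2] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48:1148–1185, 2012.

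[4] H. P. Chan and G. Walther. Optimal detection of multi-sample aligned sparse signals. *Annals of Statistics*, 43:1865–1895, 2015.

[5] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

[6] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

[7] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994, 2004.

[8] V. Guigues. Mean and covariance matrix adaptive estimation for a weakly stationary process. Application in stochastic optimization. *Statistics & Decisions*, 26:109–143, 2008.

[9] V. Guigues. Nonparametric multivariate breakpoint detection for the means, variances, and covariances of a discrete time stochastic process. *Journal of Nonparametric Statistics*, 24:857–882, 2012.

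[10] E. Han, C. Huang, and K. Wang. Model assessment and selection under temporal distribution shift. arXiv:2402.08672, 2024.

[11] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384, 2020.

[12] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

[13] H. Liu, C. Gao, and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 49:1081–1112, 2021.

[14] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.

[15] D. Mercurio and V. Spokoiny. Statistical inference for time-inhomogeneous volatility models. *Annals of Statistics*, 32:577–602, 2004.

[16] A. B. Owen. *Empirical Likelihood*. Chapman & Hall/CRC, 2001.

[17] R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73:751–754, 1986.

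[18] E. Y. N. Tang, Y. Chen, M. Li, and Y. Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.

[19] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[20] H. Wang and A. Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 163:168–202, 2023.

[21] D. Xiang and C. Gao. Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704, 2024.

## Appendix: proof of the theorems

By rescaling, we take $\sigma=1$. We write $\theta=\theta_{N+1}$ and $\nu=1+2\eta$. The letter $c$ denotes absolute constants, and $C$ denotes constants depending only on $\eta$. Both may change from line to line.

Three lemmas prepare the proof of Theorem 3.1. The first is the usual bound for the median of means, adapted to drifting martingale data.

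**Lemma 6.1.** *Let $x_1,\dots,x_g$ be adapted real variables with $|\mathbb E_{t-1}[x_t]-\mu|\le a_t$ and $\operatorname{Var}_{t-1}(x_t)\le v_t$. Here $\mu,a_t,v_t$ are constants, and $\bar a,\bar v$ are the averages of the $a_t,v_t$. With probability at least $1-e^{-G/8}$, the median of means with $G\le g$ groups is within $32(\bar a+\sqrt{\bar vG/g})$ of $\mu$.*

*Proof.* Each group has length at least $g/(2G)$. Hence at most $G/16$ groups have an average of $a_t$ above $32\bar a$, and at most $G/16$ have an average of $v_t$ above $32\bar v$.

In any other group, the average of $x_t-\mathbb E_{t-1}[x_t]$ has second moment at most $64\bar vG/g$, given the past of the group. It exceeds $32\sqrt{\bar vG/g}$ in absolute value with conditional probability at most $1/16$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-G/8}$ this happens in at most $5G/16$ groups. More than half of the group averages then satisfy the stated bound, and so does their median. □

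**Lemma 6.2.** *Let $y_1,\dots,y_h$ be adapted real variables with $\mathbb E_{t-1}[y_t]=\mu_t$ and $\operatorname{Var}_{t-1}(y_t)\le v_t$, for constants satisfying $\sum_t(v_t+|\mu_t|)\le(1+\eta)h$. Let $\Lambda=\sum_t|\mu_t|1\{|\mu_t|>1\}$. Then*

$$\mathbb E\exp\Big(\frac{(S(y)-\sum_t\mu_t)^2}{2\nu^2h}\Big)\le C\exp\Big(\frac{4\Lambda^2}{\eta h}\Big).$$

*Proof.* We use Delyon's inequality $\ln(1+z+z^2/3)\ge z-z^2/6$. It holds for all real $z$, because the difference vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

Let $v=1+3\eta$, let $\gamma$ be as in (3), and put $w_t=(1+\gamma y_t^2)^{-1}$. Fix $s\in\mathbb R$ and define the positive nondecreasing function

$$F(\gamma')=\prod_t\big(1+sy_t+(s^2/3+\gamma')y_t^2\big),\qquad\gamma'\ge0 .$$

At $\gamma'=\gamma$, the factor with index $t$ equals $(1+\gamma y_t^2)\big(1+w_t(sy_t+s^2y_t^2/3)\big)$. We have $\ln(1+\gamma y_t^2)\ge\gamma w_ty_t^2$, and $\ln(1+w_tx)\ge w_t\ln(1+x)$ for $x>-1$ by concavity. Therefore

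$$\ln F(\gamma)\ge\gamma\sum_tw_ty_t^2+sS(y)-\frac{s^2}6\sum_tw_ty_t^2\ge\gamma vh+sS(y)-\frac{s^2vh}6 .$$

The last step uses that the constraint in (3) is an equality whenever $\gamma>0$. Since $F$ is nondecreasing,

$$e^{sS(y)-s^2vh/6}\le F(\gamma)e^{-\gamma vh}\le\int_0^\infty vh\,F(\gamma')e^{-\gamma'vh}\,d\gamma'.\tag{6}$$

Now fix $\gamma'$ and let $q=s^2/3+\gamma'$, so that $|s|\le2\sqrt q$. The factor with index $t$ has conditional mean at most $1+s\mu_t+q(\mu_t^2+v_t)$. If $|\mu_t|\le1$, this is at most $\exp(s\mu_t+q(|\mu_t|+v_t))$. Otherwise it is at most

$$(1+\sqrt q|\mu_t|)^2(1+qv_t)\le\exp(s\mu_t+4\sqrt q|\mu_t|+qv_t).$$

As $4\sqrt q\Lambda\le q\eta h+4\Lambda^2/(\eta h)$, successive conditioning gives

$$\mathbb E[F(\gamma')]\le\exp\Big(s\sum_t\mu_t+q(v-\eta)h+\frac{4\Lambda^2}{\eta h}\Big).$$

Taking expectations in (6), we obtain

$$\mathbb E\exp\Big(s\big(S(y)-\sum_t\mu_t\big)\Big)\le\frac v\eta\exp\Big(\frac{s^2vh}2+\frac{4\Lambda^2}{\eta h}\Big).$$

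Integrate over $s\sim\mathcal N(0,1/(\nu^2h))$. Since $v<\nu^2$, the lemma follows with $C=(v/\eta)(1-v/\nu^2)^{-1/2}$. □

From now on, $m$ is as in Theorem 3.1, $\beta=\beta_m$, and $L$ is the largest index with $m_L\le m$.

**Lemma 6.3.** *There are $A_0,\beta_0>0$, depending only on $\eta$, such that the following holds for $A\ge A_0$, with constants independent of $A$. There is an event $\Omega_0$ of probability at least $1-\delta/4$ on which $\|\tilde\theta_1-\theta\|\le c\beta+1/2$. If $\beta\le\beta_0$, this bound is at most $1$, and for $j\le L$ there are numbers $f_j\ge0$ and $\mathcal F_{N-m_{j-1}}$-measurable vectors $b_j,\xi_j$ such that:*

(a) *$Y_j=\theta+b_j+\xi_j$ on $\Omega_0$;*

(b) *$\|b_j\|\le c\beta+f_j/\sqrt{h_j}$ and $(\sum_jf_j^2)^{1/2}\le d+C\sqrt{\lambda/A}$;*

(c) *$\mathbb E\big[\exp(h_j\xi_j(i)^2/(2\nu^2))\mid\mathcal F_{N-m_j}\big]\le K:=C\exp(cd^2/A)$ for all $i$.*

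*Proof.* Let $\tau_j=(G_j+d^2)/g_j$. Since $G_j+d^2\le cj\lambda$,

$$\tau_j\le C/A,\qquad\sum_jh_j\tau_j^2\le C\lambda/A.\tag{7}$$

We may thus assume $\tau_j\le1$, and in particular $G_j\le g_j$.

Put $a_t=(\|\theta_t-\theta\|-\beta)_+$. Put $a_t'=(\|\rho_t-\rho_{N+1}\|-\sqrt\beta)_+$ in the covariance problem, and $a'_t=0$ in the mean problem. The sums of $a_t^2$ and of $a_t'^2$ over $I_m$ are at most $d^2$. Their averages over any part of block $j$ are therefore at most $\tau_j$.

In the covariance problem, Lemma 6.1 gives $\|\tilde\rho_j-\rho_{N+1}\|\le c\sqrt{\beta+\tau_j}$, except with probability $pe^{-G_j/8}\le\delta/(16j^2)$. When this bound holds, $e_t=\rho_t-\tilde\rho_j$ satisfies

$$\|e_t\|^2\le c(\beta+\tau_j+a_t'^2).$$

In the mean problem, set $e_t=0$. In both problems we have, for $t\in J_j^2\cup J_j^3$,

$$\|\mathbb E_{t-1}[x_t]-\theta\|\le\beta+a_t+\|e_t\|^2,\qquad\operatorname{Var}_{t-1}(x_t(i))\le v_t:=(1+2\|e_t\|)^2.\tag{8}$$

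For the covariance problem, this follows by expanding $(\zeta_t+e_t)(\zeta_t+e_t)^\top$ and using (B2). Both $\mathbb E_{t-1}[x_t]$ and $v_t$ are determined at the end of $J_j^1$. The average of $v_t$ over either part is at most $(1+c\sqrt{\beta+\tau_j})^2$.

Applying Lemma 6.1 conditionally on the past of $J_j^2$ gives

$$\|\tilde\theta_j-\theta\|\le c(\beta+\sqrt{\tau_j}),$$

except with a further probability $\delta/(16j^2)$. Let $\mathcal E_j$ be the event that the preliminary estimates of block $j$ satisfy these bounds, and let $\Omega_0=\bigcap_{j\le L}\mathcal E_j$. Since $\sum_j\delta/(8j^2)\le\delta/4$, the first assertion follows from (7).

Now suppose $\beta\le\beta_0$ and define

$$b_j=1_{\mathcal E_j}\Big(\frac1{h_j}\sum_{t\in J_j^3}\mathbb E_{t-1}[x_t]-\theta\Big),\qquad\xi_j=1_{\mathcal E_j}(Y_j-\theta)-b_j .$$

Then (a) holds. Statement (b) follows from (7) and (8), with $f_j=(\sum_{t\in J_j^3}a_t^2)^{1/2}+c\tau_j\sqrt{h_j}$.

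For (c), condition on the past of $J_j^3$, which determines $\mathcal E_j$. Off $\mathcal E_j$, we have $\xi_j=0$. On $\mathcal E_j$, the conditional means $\mu_t$ of $x_t(i)-\tilde\theta_j(i)$ satisfy

$$|\mu_t|\le c(\beta+\sqrt{\tau_j})+a_t+ca_t'^2 .$$

For $\beta_0$ small and $A_0$ large, the average of $v_t+|\mu_t|$ is at most $1+\eta$. Using $a_t\le1/4+a_t^2$, we also get $|\mu_t|\le1/2+a_t^2+ca_t'^2$, whence $\Lambda\le cd^2$. Since $\eta h_j=g_j\ge A\lambda$, Lemma 6.2 gives (c). □

**Proof of Theorem 3.1.** If $\beta>\beta_0$, then on $\Omega_0$ the final projection ensures $\|\hat\theta-\theta\|\le3/2+c\beta\le C\beta$. We therefore assume $\beta\le\beta_0$. On $\Omega_0$, the cube then contains $\theta$, so it suffices to bound $\|\hat\theta_{\hat k}-\theta\|$.

*Step 1: local norms.* From $A\lambda(1+\eta)^j\le g_j\le2A\lambda(1+\eta)^j$, we get $j\le C\ln H_j$ and

$$\frac{H_{k+1}}{H_k}\ge1+\frac\eta2\ \text{ for all }k,\qquad\frac{H_{k+1}}{H_k}\le1+4\eta\ \text{ for }k\ge1/\eta.\tag{9}$$

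Let $\omega_{jl}=\min(H_j/H_l,H_l/H_j)^\eta$. By (9), $\sum_l\omega_{jl}\le W$ for some $W$ depending only on $\eta$. We now fix $A\ge A_0$, depending only on $\eta$, so large that

$$\Big(\sum_jf_j^2\Big)^{1/2}\le d':=d+\eta\sqrt\lambda,\qquad\kappa:=\sqrt{2W\ln K}\le C+\eta\sqrt\lambda .$$

The condition $m\ge C\lambda$ then ensures $L\ge1/\eta$. Note that $d\le\sqrt\lambda\le\Phi(x)$.

For $x\in\mathbb R^L$ and $j\le L$, put

$$|x|_j^2=\sum_{l\le L}\omega_{jl}h_lx_l^2,\qquad\bar x_j=\frac1{H_j}\sum_{l\le j}h_lx_l .$$

We claim that, for $j\le k\le L$ and $u=H_j/H_k$,

$$\sqrt{H_j}\,|\bar x_j|\le\nu|x|_j,\qquad\sqrt{H_j}\,|\bar x_k-\bar x_j|\le\sqrt{\nu^2-u^2}\,|x|_j.\tag{10}$$

Indeed,

$$\sum_{l\le j}\frac{h_l}{\omega_{jl}}\le H_j^\eta\int_0^{H_j}z^{-\eta}dz=\frac{H_j}{1-\eta},\qquad\sum_{j<l\le k}\frac{h_l}{\omega_{jl}}\le(H_k-H_j)u^{-\eta}.$$

The Cauchy–Schwarz inequality gives the first bound in (10). It gives the second with squared constant

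$$\frac{(1-u)^2}{1-\eta}+(1-u)u^{1-\eta}\le1-u+3\eta\le\nu^2-u^2,$$

where we used $u^{1-\eta}\le u+\eta$.

Define

$$U_j(i)=\frac1\nu\big|(\xi_l(i))_{l\le L}\big|_j,\qquad V_j=\Big(2\ln\sum_{i\le p}e^{U_j(i)^2/2}\Big)^{1/2},\qquad F_j^2=\sum_{l\le L}\omega_{jl}f_l^2 .$$

Let $\mathcal G=\mathcal F_{N-m_L}$. Since $\omega_{jl}\le1$, Jensen's inequality and Lemma 6.3(c), applied successively to blocks $1,\dots,L$, give

$$\mathbb E\big[e^{U_j(i)^2/2}\mid\mathcal G\big]\le K^W=e^{\kappa^2/2}.\tag{11}$$

For every rank $s$, we have $|U_j|_{(s)}^2+2\ln s\le V_j^2$. By Cauchy–Schwarz,

$$\sqrt{\nu^2-u^2}\,|U_j|_{(s)}+u\sqrt{2\ln s}\le\nu V_j .$$

Split each $b_l(i)$ into a term bounded by $c\beta$ and a term bounded by $f_l/\sqrt{h_l}$. Apply (10) to the latter terms and to the noise. On $\Omega_0$, for $j\le k\le L$, this yields

$$\max\Big\{\sqrt{H_j}\|\hat\theta_j-\theta\|,\ \Gamma_u\big(\sqrt{H_j}(\hat\theta_k-\hat\theta_j)\big)\Big\}\le\nu^2(V_j+F_j)+c\beta\sqrt{H_j}.\tag{12}$$

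*Step 2: candidates inside $I_m$.* We have $F_j\le d'$ and $\sum_jF_j^2\le Wd'^2$. Hence at most $W/\eta^2$ indices satisfy $F_j>\eta d'$. Put $\pi_j=1$ for these indices and $\pi_j=j^{-1-\eta}$ for the others. These weights are deterministic, and $\sum_j\pi_j\le C$.

Apply Markov's inequality to $\sum_j\pi_je^{V_j^2/2}$, using (11). On an event $\Omega_1$ of probability at least $1-\delta/4$,

$$V_j\le\sqrt{2\ln\frac p{\delta\pi_j}}+\kappa+C\quad\text{for all }j\le L .$$

If $F_j>\eta d'$, this gives $V_j+F_j\le\sqrt{2\ln(p/\delta)}+d+2\eta\sqrt\lambda+C$. Otherwise, since $j\le C\ln H_j$, it gives $V_j+F_j\le(1+\eta)\Phi(H_j)+3\eta\sqrt\lambda+C$. In both cases,

$$V_j+F_j\le(1+4\eta)\Phi(H_j)+C .$$

For $\eta\le1/25$, we have $\nu^2(1+4\eta)\le1+9\eta$. We can thus fix $B$, depending only on $\eta$, so that on $\Omega_1$ the right-hand side of (12) is at most $T(H_j)+c\beta\sqrt{H_j}$.

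Write $H=H_L$ and work on $\Omega_0\cap\Omega_1$. If $\hat k=L$, the error is at most $T(H)/\sqrt H+c\beta$.

If $\hat k<L$, then (4) fails for $k=\hat k+1$ and some $j\le\hat k$. This forces $\eta T(H_j)<c\beta\sqrt{H_j}$, which is impossible when $\beta=0$. The function $T(x)/\sqrt x$ is nonincreasing for $x\ge e$, so

$$\|\hat\theta_{\hat k}-\theta\|\le\frac{T(H_{\hat k})}{\sqrt{H_{\hat k}}}+c\beta\le\frac{T(H_j)}{\sqrt{H_j}}+c\beta\le C\beta .$$

*Step 3: rejection of the first bad candidate.* For candidate indices $k>L$, put

$$u_k=\frac H{H_k},\qquad y_k=\frac{\sqrt H}{H_k}\sum_{L<l\le k}h_l(Y_l-\theta),\qquad Z=\sqrt H(\hat\theta_L-\theta).$$

Whatever the old data are, the vectors $y_k$ are $\mathcal G$-measurable. Moreover,

$$\sqrt H(\hat\theta_k-\theta)=y_k+u_kZ,\qquad\sqrt H(\hat\theta_k-\hat\theta_L)=y_k-(1-u_k)Z.\tag{13}$$

Write $U=U_L$. By (10), on $\Omega_0$ we have $|Z(i)|\le\nu^2U(i)+Z_0$, where $Z_0=\nu d'+c\beta\sqrt H$. Set

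$$U_*=\sqrt{\kappa^2+2\ln(8/\delta)},\qquad Z_*=\nu^2U_*+Z_0 .$$

Call $k>L$ *bad* if

$$\Gamma_{u_k}(y_k)>(1+\eta)T(H)+(1-u_k)Z_*+2.\tag{14}$$

Suppose that there is a bad index, and let $k^*$ be the first. Let $s^*$ be the smallest rank attaining the maximum in $\Gamma_{u_{k^*}}(y_{k^*})$. Let $\mathcal S$ index the $s^*$ largest absolute entries of $y_{k^*}$, with ties broken by index. All these objects are $\mathcal G$-measurable.

By (11), the proportion of $i\in\mathcal S$ with $U(i)>U_*$ has conditional mean at most $\delta/8$. So there is an event $\Omega_2$ of probability at least $1-\delta/4$ on which either no index is bad or this proportion is at most $1/2$.

In the latter case, on $\Omega_0$, at least $\lceil s^*/2\rceil$ indices of $\mathcal S$ satisfy $|Z(i)|\le Z_*$. Evaluating the test statistic at the rank $\lceil s^*/2\rceil$ and using (13), we find

$$\Gamma_{u_{k^*}}\big(\sqrt H(\hat\theta_{k^*}-\hat\theta_L)\big)\ge\Gamma_{u_{k^*}}(y_{k^*})-(1-u_{k^*})Z_*-\sqrt{2\ln2}>(1+\eta)T(H).$$

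Thus $k^*$ is rejected. On $\Omega_0\cap\Omega_2$, the selected index $\hat k$ is therefore not bad.

*Step 4: candidates that are not bad.* Let $s_k(i)$ be the rank of $|y_k(i)|$ in decreasing order, with ties broken by index. These ranks are $\mathcal G$-measurable. We have $\sum_i1/s_k(i)\le1+\ln p$ and, by (9), $\sum_{k>L}u_k\le2/\eta$.

By (11) and Markov's inequality, on an event $\Omega_3$ of probability at least $1-\delta/4$,

$$\sum_{k>L}\sum_{i\le p}\frac{u_k}{s_k(i)}e^{U(i)^2/2}\le\frac{1+\ln p}\eta\,e^{U_*^2/2}.$$

On this event, for all $k>L$ and all $i$,

$$U(i)\le U_*+\sqrt{2\ln s_k(i)}+\sqrt{2\ln(1/u_k)}+\sqrt{2\ln((1+\ln p)/\eta)} .$$

The last term is at most $\eta\sqrt{\ln p}+C$, and $u\sqrt{2\ln(1/u)}\le1$ for $0<u\le1$. Hence, on $\Omega_0\cap\Omega_3$,

$$|y_k(i)+u_kZ(i)|\le|y_k(i)|+u_k\sqrt{2\ln s_k(i)}+u_kZ_*+c\eta\sqrt{\ln p}+C .$$

The first two terms on the right sum to at most $\Gamma_{u_k}(y_k)$. If $k$ is not bad, (13) and (14) give

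$$\begin{aligned}\sqrt H\,\|\hat\theta_k-\theta\|&\le(1+\eta)T(H)+Z_*+c\eta\sqrt{\ln p}+C\\&\le(1+c\eta)\Psi(H)+C+c\beta\sqrt H .\end{aligned}$$

*Step 5: conclusion.* The event $\Omega_0\cap\Omega_1\cap\Omega_2\cap\Omega_3$ has probability at least $1-\delta$. On it, Steps 2–4 bound the error by $((1+c\eta)\Psi(H)+C)/\sqrt H+C\beta$. By (9),

$$H\le m<m_{L+1}\le(1+4\eta)m_L=(1+4\eta)(1+2\eta)H .$$

Since $\Psi$ is nondecreasing, choosing $\eta$ small in terms of $\varepsilon$ proves (5). If $\beta=0$, Step 2 gives $\hat k\ge L$, so $|\hat I|\ge m/(1+4\eta)$. □

The lower bounds rest on a testing lemma. Under $\mathbb P_0$, let $w_1,\dots,w_N$ be independent and uniform on $\{-1,1\}^n$. Let $\mathcal X$ be the set of functions $w\mapsto w(i)$ in the mean problem, and of functions $w\mapsto w(i)w(i')$, $i<i'$, in the covariance problem. Then $p/3\le|\mathcal X|\le p$, and these functions are centered and orthonormal under the uniform law.

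For $a=(\chi,m)$ with $\chi\in\mathcal X$, let $\mathbb P_a^x$ be the product law obtained from $\mathbb P_0$ by giving each $w_t$, $t\in I_m$, the density $1+x\chi/\sqrt m$.

**Lemma 6.4.** *Let $\mathcal M\subset\{1,\dots,N\}$ be nonempty, $\mathcal A=\mathcal X\times\mathcal M$, and $\ell=\ln(|\mathcal A|/\delta)$. Suppose that $\min\mathcal M\ge8\ell/\eta$ and that distinct elements of $\mathcal M$ differ by a factor of at least $400\ell^2$. Set*

$$y=(1-\eta)(\sqrt{2\ell}-5)_+,\qquad x=y+(1-\eta)\big(\sqrt{2\ln(1/\delta)}-5\big)_+ .$$

*Then no event $E$ satisfies both $\mathbb P_0(E)\le\delta$ and $\max_{a\in\mathcal A}\mathbb P_a^x(E^c)\le\delta$. This remains true if $E$ also depends on independent auxiliary randomness.*

*Proof.* Suppose that $E$ is such an event. Note that $x^2/m\le\eta$ for $m\in\mathcal M$.

Let $x'\in\{0,x\}$ and $z=|y-x'|/(1-\eta)$. Under $\mathbb P_a^y$, the variable $\ln(d\mathbb P_a^y/d\mathbb P_a^{x'})$ is a sum of $m$ independent two-valued terms. Put $\mu=y/\sqrt m$ and $\mu'=x'/\sqrt m$. Each term has mean $\int_{\mu'}^{\mu}(\operatorname{artanh}v-\operatorname{artanh}\mu')\,dv$ and range $2|\operatorname{artanh}\mu-\operatorname{artanh}\mu'|$.

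The derivative of $\operatorname{artanh}$ is at most $1/(1-\eta)$ on $[0,\sqrt\eta]$. The sum therefore has mean at most $z^2/2$ and variance at most $z^2$. By Chebyshev's inequality,

$$\mathbb P_a^y\Big(\ln\frac{d\mathbb P_a^y}{d\mathbb P_a^{x'}}>\frac{(z+5)^2-25}2\Big)\le\frac1{25}.\tag{15}$$

If $x>y$, then (15) with $x'=x$ gives $\mathbb P_a^y(E^c)\le1/25+e^{-25/2}\le0.1$. If $x=y$, the bound $0.1$ holds because $\delta\le0.1$.

Let $\mathcal L_a=d\mathbb P_a^y/d\mathbb P_0$. By (15) with $x'=0$, we have $\mathcal L_a/|\mathcal A|\le0.1/\delta$ with $\mathbb P_a^y$-probability at least $0.96$.

Take distinct $a=(\chi,m)$ and $a'=(\chi',m')$. If $\chi\ne\chi'$, then $\mathbb E_0[\mathcal L_a\mathcal L_{a'}]=1$. If $\chi=\chi'$ and, say, $m'<m$, then

$$\mathbb E_0[\mathcal L_a\mathcal L_{a'}]=\Big(1+\frac{y^2}{\sqrt{mm'}}\Big)^{m'}\le e^{2\ell\sqrt{m'/m}}\le e^{0.1}<1.11 .$$

By Markov's inequality, $|\mathcal A|^{-1}\sum_{a'\ne a}\mathcal L_{a'}\le2.22$ with $\mathbb P_a^y$-probability at least $1/2$.

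Put $\bar{\mathcal L}=|\mathcal A|^{-1}\sum_a\mathcal L_a$ and $E'=E\cap\{\bar{\mathcal L}\le0.322/\delta\}$. Since $2.22+0.1/\delta\le0.322/\delta$, the three bounds give $\mathbb P_a^y(E')\ge0.36$ for every $a$. Averaging over $a$,

$$0.36\le\mathbb E_0[\bar{\mathcal L}\,1_{E'}]\le0.322\,\mathbb P_0(E)/\delta\le0.322,$$

a contradiction. □

**Proof of Theorem 4.1.** We use Lemma 6.4 as follows. Suppose that $\mathbb P_0$ yields a model in $\mathcal P(N)$ with target $\theta^0$. Suppose also that each $\mathbb P^x_{(\chi,m)}$ yields a model in $\mathcal P(m)$ whose target is at distance at least $\Delta/\sqrt m$ from $\theta^0$. Then

$$\max_{m\in\mathcal M}\sqrt m\,\big(R(m)+R(N)\big)\ge\Delta,\tag{16}$$

since otherwise $E=\{\|\check\theta-\theta^0\|>R(N)\}$ would contradict the lemma.

Below, $\mathbf 1$ is a vector of ones, and $\mathbf e_\chi\in\mathbb R^p$ is the unit vector corresponding to $\chi$. In the covariance problem, all means, including $\rho_{N+1}$, are zero.

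(i) Take $\mathcal M=\{m\}$ and $g=d/\sqrt m$. For $m\ge C\lambda$, the lemma applies and $g\le\eta/3$. In the mean problem, let $\theta^0=0$ and

$$r_t=w_t+g\,1\{t\in I_m\}\mathbf 1 .$$

In the covariance problem, let $\theta^0=\operatorname{svec}((1-\eta)\mathrm{Id})$ and

$$r_t=\sqrt{1-\eta}\,w_t+\sqrt g\,w_t^0\,1\{t\in I_m\}\mathbf 1,$$

where the $w_t^0$ are additional independent uniform signs. The moment assumptions hold. In the second case, the fourth moments are at most $(1-\eta)^2+6(1-\eta)g+g^2\le(1-\eta+3g)^2\le1$.

Under $\mathbb P_0$, we have $\theta_t=\theta^0+g\,1\{t\in I_m\}\mathbf 1$. With the target $\theta^0$, this model is in $\mathcal P(N)$, because $mg^2=d^2$.

Under $\mathbb P^x_{(\chi,m)}$, we have $\theta_t=\theta^0+g\mathbf 1+\tilde x\,\mathbf e_\chi/\sqrt m$ on $I_m$, where $\tilde x$ is $x$ or $(1-\eta)x$. With the target $\theta_N+g\mathbf 1$, this model is in $\mathcal P(m)$.

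So (16) holds with $\Delta=(1-\eta)x+2d$. Since $\ell\ge\ln(p/\delta)-\ln3$, choosing $\eta$ small proves (i).

(ii) Let $\ell_0=\ln(p\ln(M^2)/\delta)$ and $q=\lceil400\ell_0^2\rceil$. Take

$$\mathcal M=\{M,Mq,Mq^2,\dots\}\cap[M,M^2].$$

Then $\ln M/\ln q\le|\mathcal M|\le\ln(M^2)$, and hence

$$(1-\eta)\ell_0-C\le\ell_0-\ln(6\ln q)\le\ell\le\ell_0 .$$

For $M\ge C\lambda$, we have $M\ge8\ell_0/\eta$, so the lemma applies.

Take $r_t=w_t$. Under $\mathbb P_0$, the parameter $\theta_t$ is a constant $\theta^0$, which we take as the target. Under $\mathbb P^x_{(\chi,m)}$, we take the target $\theta^0+(x\mathbf e_\chi+d\mathbf 1)/\sqrt m$, which gives a model in $\mathcal P(m)$. Thus (16) holds with

$$\Delta=x+d\ge(1-c\eta)\Big(\sqrt{2\ell_0}+\sqrt{2\ln(1/\delta)}+d\Big)-C .$$

This handles the first term of the maximum in (2). Part (i) with $m=M$ handles the second. □

**Proof of Corollary 4.2.** Since $M\to\infty$, we have $\Psi(M)\to\infty$. By Theorem 3.1, the upper limit is at most $1+\varepsilon$ for every $\varepsilon$.

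Conversely, suppose that an estimator satisfies $\sqrt m\,R(m)\le\varrho\,\Psi(m)$ for $M\le m\le N$. The function $\Psi(x)/\sqrt x$ is nonincreasing for $x\ge e$, and $\Psi(M^3)\le2\Psi(M^2)$. Since $N\ge M^3$, it follows for $M\le m\le M^2$ that

$$\sqrt m\,\big(R(m)+R(N)\big)\le\varrho\,\big(1+2/\sqrt M\big)\Psi(M^2).$$

Theorem 4.1(ii) then gives $\varrho\ge1-\varepsilon-o(1)$, uniformly over estimators. □

**Proof of Theorem 4.3.** We may assume that $R(m)+R(N)$ is finite. Let $a>R(m)+R(N)$, and let all the $\zeta_t(i)$ be independent standard Gaussian variables. Consider two models. In the first, all means are zero. In the second, $\rho_t=a\mathbf 1$ for $t>N-m$ and $\rho_t=0$ before.

Let $\alpha_i$ be the probability that $|\check\theta(i)|>R(N)$ in the first model. Let $\alpha_i'$ be the probability that $|\check\theta(i)-a|>R(m)$ in the second. The $\check\theta(i)$ are independent, so $\prod_i(1-\alpha_i)\ge1-\delta$. Hence $\sum_i\alpha_i\le-\ln(1-\delta)\le2\delta$, and likewise for the $\alpha_i'$. Some $i$ therefore satisfies $\alpha_i+\alpha_i'\le4\delta/n$.

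The event $\{|\check\theta(i)|>R(N)\}$ tests between the two laws of component $i$, with error probabilities at most $\alpha_i$ and $\alpha_i'$. By the Neyman–Pearson lemma, their sum is at least $2\,\mathbb P(\mathcal N(0,1)>a\sqrt m/2)$. Thus $a\sqrt m\ge2z$. Letting $a$ decrease to $R(m)+R(N)$ completes the proof. □
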